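# A Two-Thirds Threshold for Estimating ∫f² in Fixed-Design Linear Models, for Errors with More than Two Moments and a Gap-Free Characteristic Function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The parameter γ = ∫f² of rank analysis is studied in the fixed-design linear model with n observations, p parameters and error density f, where p may be proportional to n. The errors have a finite moment of some order above two, and their characteristic function vanishes on no interval. Neither symmetry nor smoothness is assumed. It is shown that γ can be estimated consistently for every design with lim sup p/n < 2/3. The constant 2/3 cannot be increased, even under symmetry and any given number of moments. For an individual sequence of designs, a necessary and sufficient condition is found for consistent estimation that withstands perturbations of the data with vanishing mean square. The condition involves complex powers of the residual variances.

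## 1. INTRODUCTION

Suppose that $Y=\mu+e$, where $\mu$ is an unknown vector in a given $p$-dimensional subspace of $\mathbb R^n$ and $e_1,\dots,e_n$ are independent with common density $f$. The parameter $\gamma=\int f^2$ has the role in Wilcoxon procedures that the error variance has in least squares. The variance can be estimated, whatever the design, as soon as $n-p\to\infty$. The question here is how many location parameters a model can contain before $\gamma$ is lost.

Estimates for the one-sample and two-sample problems were given by Lehmann (1963) and Schweder (1975). Optimal rates for directly observed errors are in Bickel and Ritov (1988) and Giné and Nickl (2008). Sievers (1982), which is the starting point of this paper, used differences of residuals to obtain consistency without symmetry when $p$ is fixed; see also Koul, Sievers and McKean (1987). He also suggested using only within-group differences, which are free of the location parameters.

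For large $p$ the residuals do not imitate the errors (Bickel and Freedman (1983), Mammen (1996)). Remedies by deconvolution are known for designs of special form, such as panels (Horowitz and Markatou (1996), Neumann (2007)) and Gaussian or elliptical regressors (El Karoui and Purdom (2018)). A general design has neither groups nor a known limiting law for its residuals. No earlier result on $\gamma$ seems to cover all fixed designs when $p/n$ does not tend to zero.

This paper treats errors with more than two moments whose characteristic function vanishes on no interval. For these, every design with $\limsup p/n<2/3$ admits a consistent estimate of $\gamma$, while some designs with $p=2n/3+1$ do not. The result cannot be reached by first estimating $f$. At $p=n/2$, when each pair of observations has its own location, $f(y)$ and $f(-y)$ are already indistinguishable.

The threshold follows from a criterion for individual designs, which is necessary and sufficient if the estimate must tolerate small perturbations of the data. It shows that, for $p/n$ bounded away from one, there is only one obstruction. The residuals fall into clusters of nearly proportional variables, and for one complex $z$ the $z$-th powers of their standard deviations nearly cancel in almost every cluster. Cancellation takes three observations, and a cluster carries at most about one degree of freedom. This explains the constant.

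Several ideas are borrowed. The role of the zeros of $\sum|\beta_i|^z$ for linear forms, and the transform method that exposes them, are due to Linnik (1953); see Kagan, Linnik and Rao (1973) and Belomestny (2003). The separation of non-proportional terms in a pair of linear forms is the idea of the Darmois–Skitovich theorem and of Kotlarski (1967). Minimum distance fitting of characteristic functions is used by Neumann (2007). Minimizing a semicontinuous functional over a confidence set is due to Donoho (1988).

The moment assumption is not needed by Sievers for fixed $p$. The estimate below settles existence; it is not meant for computation, and no rate is claimed. Nor is it claimed that the classical variance formula for rank estimates remains valid when $p/n\not\to0$.

## 2. MAIN RESULTS

The lemmas of this section are proved in the Appendix. For each $n$ let

$$Y=\mu+e,\qquad \mu\in V_n, \tag{2.1}$$

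where the design $V_n$ is a subspace of dimension $p=p_n<n$ containing the constant vectors. The error density $f$ does not depend on $n$.

**ASSUMPTION (A₁)** $\int f^2<\infty$, and $\int|y|^{2+\delta}f(y)\,dy<\infty$ for some $\delta>0$.

**ASSUMPTION (A₂)** The characteristic function of $f$ vanishes identically on no interval.

Assumption (A₂) holds for all infinitely divisible laws, all normal scale mixtures and all laws with an exponential moment. Because of the intercept, $Ee_i=0$ may be assumed.

An estimate is *consistent* if $\hat\gamma_n(Y)\to\gamma$ in probability for every $f$ satisfying (A₁) and (A₂) and every sequence $\mu\in V_n$.

Call $\gamma$ *stably estimable* if, for each sequence $\rho_n\to0$, some estimate has this property whenever $Y$ is replaced by $Z=Y+\Delta$ with $\|\Delta\|\le\rho_n\sqrt n$. The random vector $\Delta$ may have any joint law with $e$. Rounding and a small lack of fit are examples. The choice $\rho_n=0$ gives ordinary consistency.

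Let $Q=(q_{ij})$ be the orthogonal projection on $V_n^\perp$, with columns $a_i$. Put

$$\alpha_i=\|a_i\|=\sqrt{q_{ii}},\qquad r_{ij}=\frac{q_{ij}}{\alpha_i\alpha_j},\qquad d_{ij}=(1-r_{ij}^2)^{1/2}.$$

Thus $1-\alpha_i^2$ is a leverage and $r_{ij}$ is the correlation of two least squares residuals. Indices with $\alpha_i=0$ are omitted from sums. For complex $z$ with $\operatorname{Re}z>2$ define

$$D_n(z)=\frac1n\sum_{i,j}\alpha_i^{z}\,\alpha_j^{\bar z}\,\frac{r_{ij}^2}{2-r_{ij}^2}. \tag{2.2}$$

Here $r^2/(2-r^2)=\sum_{k\ge1}2^{-k}r^{2k}$, and each matrix $(r_{ij}^{2k})$ is nonnegative definite. Since also $\sum_jq_{ij}^2=q_{ii}$, it follows that $0\le D_n(z)\le 1-p/n$.

**ASSUMPTION (B)** $\liminf_nD_n(z)>0$ for every $z$ with $\operatorname{Re}z>2$.

**THEOREM 2.1** *For errors satisfying (A₁) and (A₂) and any sequence of designs, $\gamma$ is stably estimable if and only if (B) holds.*

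**THEOREM 2.2** *Let dimensions $p=p_n$ be given.*

*(a) For errors satisfying (A₁) and (A₂), $\gamma$ is stably estimable for every sequence of designs of these dimensions if and only if $\limsup p/n<2/3$. In that case every such sequence admits a consistent estimate.*

*(b) Suppose that $p\ge2n/3+1$ infinitely often, and let $\kappa>2$. There are designs of these dimensions, and two symmetric, square integrable densities with positive characteristic functions and finite moments of order $\kappa$, such that no estimate is consistent at both, even for unperturbed data.*

The first lemma gives the meaning of (B). For a set $C$ of indices write $A_C(z)=\sum_{i\in C}\alpha_i^z$.

**LEMMA 2.1** *Every subsequence has a further subsequence with numbers $\eta_n\to0$ and partitions of the indices into clusters, such that $d_{ij}\le\eta_n$ when $i$ and $j$ share a cluster (written $i\sim j$) and*

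$$\lim_{\eta\downarrow0}\ \limsup_n\ \frac1n\sum_{i\not\sim j}q_{ij}^2\,1\{d_{ij}\le\eta\}=0. \tag{2.3}$$

*Each cluster has $A_C(2)\le(1-\eta_n^2)^{-1}$. Along this subsequence, for each $z$ with $\operatorname{Re}z>2$,*

$$D_n(z)\to0\quad\text{if and only if}\quad \frac1n\sum_C|A_C(z)|\to0. \tag{2.4}$$

The estimate uses random contrasts in place of within-group differences. Let $U$ be diagonal with independent uniform $[0,1]$ entries $u_i$, and put

$$w_j=QUa_j-\lambda_ja_j,\qquad \lambda_j=a_j'Ua_j/q_{jj}\in[0,1],$$

with $\lambda_j=0$ if $a_j=0$. Then $w_j\in V_n^\perp$, $w_j\perp a_j$ and $\|w_j\|\le1$. Let $J$ be uniform on $\{1,\dots,n\}$ and let $s,t$ be standard normal, all independent of each other and of $U$. Write $\|\cdot\|_n$ for the $L^2$ norm with respect to the law of

$$x=ta_J+sw_J .$$

For a distribution $F$ with characteristic function $\phi_F$ let $\Phi_F(x)=\prod_i\phi_F(x_i)$. Let $E_Z(x)=\exp(\mathrm i\,x'Z)$, which does not depend on $\mu$.

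Let $G_1,G_2,\dots$ be dense among the distributions with mean zero and finite variance, in the Mallows (quadratic Wasserstein) distance $d_2$. Let $\tilde G$ be the first minimizer of $\|E_Z-\Phi_{G_k}\|_n$ over $k\le\sqrt n$, and let $\hat\sigma^2=\|QZ\|^2/(n-p)$.

**LEMMA 2.2** *Let $\limsup p/n<1$ and $\rho_n\to0$. There are $\delta_n\to0$, depending only on the designs and on $(\rho_n)$, such that for every error law $F$ satisfying (A₁), with mean zero and variance $\sigma^2$,*

$$P\big(\|\Phi_{\tilde G}-\Phi_F\|_n<\delta_n,\ |\hat\sigma^2-\sigma^2|<\delta_n\big)\to1$$

*uniformly in $\mu$ and $\Delta$.*

The proposed estimate is

$$\hat\gamma=\inf\Big\{\int g^2:\ \operatorname{var}(g)<\hat\sigma^2+\delta_n,\ \ \|\Phi_g-\Phi_{\tilde G}\|_n<\delta_n\Big\}. \tag{2.5}$$

Here $g$ ranges over square integrable densities with mean zero, and $\hat\gamma=0$ if none qualifies. The main step is the following deterministic statement.

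**LEMMA 2.3** *Let (B) hold. Let $F$ have mean zero and finite variance $\sigma^2$ and satisfy (A₂). If $F_n$ are distributions with mean zero, $\limsup\operatorname{var}(F_n)\le\sigma^2$ and $\|\Phi_{F_n}-\Phi_F\|_n\to0$, then $|\phi_{F_n}|\to|\phi_F|$ pointwise.*

These lemmas give the sufficiency in Theorem 2.1. Assumption (B) implies $\limsup p/n<1$. On the event of Lemma 2.2 the true density qualifies in (2.5), so $\hat\gamma\le\gamma$. On the same event $\hat\gamma\ge\gamma_n$, where $\gamma_n$ is the nonrandom infimum of $\int g^2$ subject to $\operatorname{var}(g)<\sigma^2+2\delta_n$ and $\|\Phi_g-\Phi_F\|_n<2\delta_n$. Choose $g_n$ within $1/n$ of this infimum. Lemma 2.3, Plancherel's formula and Fatou's lemma give

$$\liminf\gamma_n=\liminf\frac1{2\pi}\int|\phi_{g_n}|^2\ge\frac1{2\pi}\int|\phi_F|^2=\gamma .$$

The positive part of Theorem 2.2 is completed in Section 3. The negative parts of both theorems are proved in Section 4.

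## 3. APPLICATION TO CLASSES OF DESIGNS

Assumption (B) is now verified in three cases. In each proof suppose that it fails. By Lemma 2.1 there are then a number $z$ with $\xi=\operatorname{Re}z>2$, a subsequence and clusters such that

$$\sum_C|A_C(z)|=o(n). \tag{3.1}$$

Recall that $\sum_CA_C(2)=n-p$.

**REMARK 3.1** *If $\limsup p/n<2/3$, then (B) holds.*

Proof: There are at most $n/3$ clusters with three or more members. They contribute at most $n/3+o(n)$ to $\sum_CA_C(2)$.

The continuous function $\alpha^z+\beta^z$ on $[0,1]^2$ vanishes only at the origin, because equal moduli force $\alpha=\beta$. Hence for each $\varepsilon>0$ there is a constant $K$ with $A_C(2)\le\varepsilon+K|A_C(z)|$ for all clusters with one or two members. By (3.1) these contribute $o(n)$. Thus $n-p\le n/3+o(n)$ along the subsequence, a contradiction. □

**REMARK 3.2** *If $\limsup p/n<1$ and the leverages are asymptotically equal, in the sense that $\sum_{i=1}^n|1-q_{ii}-p/n|=o(n)$, then (B) holds.*

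Proof: With $\bar\alpha^2=1-p/n$, uniform continuity gives $\sum_i|\alpha_i^z-\alpha_i^2\bar\alpha^{z-2}|=o(n)$. So $\sum_C|A_C(z)|\ge n\bar\alpha^{\xi}-o(n)$, contrary to (3.1). □

**REMARK 3.3** *If $\limsup p/n<1$, then (B) holds for all one-way and additive two-way layouts, however unbalanced or incomplete.*

Proof: The vectors of $V_n$ are those whose coordinates have the form (row effect) − (column effect). Let $j$ have the largest $\alpha_j$ in its cluster, let $i\sim j$ with $i\ne j$, and put $\lambda=q_{ij}/q_{jj}$. Then $|\lambda|\le\alpha_i/\alpha_j$ and $\|a_i-\lambda a_j\|\le\eta_n$. So some $y\in V_n$ lies within $\eta_n$ of the vector with $1$ in place $i$, $-\lambda$ in place $j$ and zeros elsewhere.

Apply to all the effects of $y$ a continuous map of the line with slope $0$ between the two effects of observation $j$ and slope $1$ elsewhere. The result is a vector $y^*\in V_n$ with $y_j^*=0$, $|y_k^*|\le|y_k|$ for all $k$, and $|y_i^*|\ge1-|\lambda|-2\eta_n$. From $Qy^*=0$ it follows that $|y_i^*|\alpha_i\le\eta_n$. Therefore $\alpha_i(\alpha_j-\alpha_i)\le3\eta_n$.

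Consequently $\alpha_i^z=\alpha_i^2\alpha_j^{z-2}+o(1)$ uniformly, and

$$\sum_C|A_C(z)|\ge\sum_i\alpha_i^{\xi}-o(n)\ge n(1-p/n)^{\xi/2}-o(n),$$

contrary to (3.1). □

## 4. LINNIK'S LINEAR FORMS

The negative results rest on a construction of Linnik's type, proved in the Appendix.

**LEMMA 4.1** *Let $0<\kappa<\operatorname{Re}z$. There are symmetric densities $f_0,f_1$ with positive characteristic functions, finite moments of order $\kappa$ and different finite values of $\gamma$, such that $\sum_{i\le m}\beta_ie_i$ has the same law under both whenever $\sum_{i\le m}|\beta_i|^z=0$.*

Let $e$ and $e^*$ be samples from $f_0$ and $f_1$, with $\kappa>2$. Suppose that they can be coupled so that, along a subsequence,

$$E\|Q(e^*-e)\|^2=o(n). \tag{4.1}$$

Then $\gamma$ is not stably estimable. To see this, choose $\rho_n\to0$ so that $\|Q(e^*-e)\|\le\rho_n\sqrt n$ with probability tending to one. Put $\Delta=Q(e^*-e)$ on this event and $\Delta=0$ otherwise. On the event, $e+\Delta$ and $e^*$ differ by a vector of $V_n$.

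Draw $\mu$ independently from $N(0,\tau_n^2(I-Q))$. If $\tau_n$ grows fast enough, the total variation distance between $\mu+e+\Delta$ and $\mu+e^*$ tends to zero. An estimate that is consistent for every sequence $\mu$ is consistent uniformly in $\mu$, and hence under both mixtures. This is impossible. If the left side of (4.1) is zero, then $\Delta=0$ and ordinary consistency fails.

*Proof of necessity in THEOREM 2.1.* If (B) fails, take $z$ and clusters satisfying (3.1), and apply Lemma 4.1 with $2<\kappa<\operatorname{Re}z$. For each cluster let $\theta_C=a_j/\alpha_j$ for one $j\in C$. Choose $\beta_i=\pm\alpha_i$ so that $\|a_i-\beta_i\theta_C\|^2\le2\eta_n^2$ for $i\in C$. With $S_C=\sum_{i\in C}\beta_ie_i$,

$$E\Big\|Qe-\sum_CS_C\theta_C\Big\|^2=O(n\eta_n^2),$$

and likewise for $e^*$ and $S_C^*$.

Let $\omega_C$ be the squared Mallows distance between the laws of $S_C$ and $S_C^*$. It is bounded, since $A_C(2)$ is bounded. For clusters of a given size it is a continuous function of $(\alpha_i)_{i\in C}$ that vanishes where $A_C(z)=0$. So for any $\varepsilon$ and $m$ there is a $K$ with $\omega_C\le\varepsilon+K|A_C(z)|$ whenever $|C|\le m$. At most $n/m$ clusters are larger. Hence $\sum_C\omega_C=o(n)$.

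Couple the samples independently over clusters, with $E(S_C-S_C^*)^2=\omega_C$. These differences are independent and centered, so $E\|\sum_C(S_C-S_C^*)\theta_C\|^2=\sum_C\omega_C$. This proves (4.1). □

*Proof of THEOREM 2.2.* Sufficiency in (a) follows from Remark 3.1 and Theorem 2.1.

For the rest, take $\xi>\kappa>2$, $\beta=2^{-1/\xi}$ and $z=\xi+\mathrm i\pi/\log\beta$. Then $1+2\beta^z=0$. Place the coefficients $(1,\beta,\beta)$ on each of $\lfloor n/3\rfloor$ disjoint triples. By Lemma 4.1, $e$ and $e^*$ can be coupled so that all the resulting linear forms agree.

Let $L$ be the part of the span of these coefficient vectors that is orthogonal to the constants. Its dimension is $\lfloor n/3\rfloor-1$. Choose $V_n^\perp$ of dimension $n-p$, orthogonal to the constants, and either contained in $L$ or containing $L$. Then

$$E\|Q(e^*-e)\|^2\le K\,(n-p-\dim L)_+ .$$

This is zero when $p\ge2n/3+1$, which proves (b). It is $o(n)$ along a subsequence when $\limsup p/n\ge2/3$, which completes (a). □

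**REMARK 4.1** None of the following three restrictions can simply be removed from Theorem 2.1.

(i) *Moments.* Fit a separate straight line to each of $n/3$ triples of equally spaced points. The contrasts are $(1,-2,1)$, and the zeros of $2+2^z$ have real part $1$. So (B) holds, but Lemma 4.1 with $\kappa<1$ gives two indistinguishable densities. Whether the positive part of Theorem 2.2 holds without moments is left open.

(ii) *Assumption (A₂).* Let $f_0(y)\propto y^{-4}\sin^4(y/4)$, whose characteristic function is supported on $[-1,1]$. Let $f_1(y)=f_0(y)(1+\cos4y)$. Comparing supports of characteristic functions shows that $e_1+e_2/2$ has the same law under both, although $\int f_1^2=\frac32\int f_0^2$. Disjoint pairs with these coefficients give a counterexample with $p=n/2+1$.

(iii) *Stability.* Add to the design of Theorem 2.2(b) a slowly growing number of pairs, each with its own location. Then (4.1) still holds. Yet the within-pair differences have a continuous density equal to $\gamma$ at zero, so a window estimate based on them is consistent. Thus (B) is not necessary for ordinary consistency.

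## 5. APPENDIX

The letter $K$ denotes constants that may change from line to line.

*Proof of LEMMA 2.1*

Put $\theta_i=a_i/\alpha_i$. Then $\sqrt2\,d_{ij}$ is the Frobenius distance between $\theta_i\theta_i'$ and $\theta_j\theta_j'$, so $d$ obeys the triangle inequality.

Let $\nu_n$ be the measure on $[0,1]$ with mass $q_{ij}^2/n$ at each $d_{ij}$. Its total mass is at most one, so $\nu_n\to\nu$ weakly along a subsequence. Choose $\eta_n\to0$ so slowly that $\liminf\nu_n[0,\eta_n]\ge\nu\{0\}$. Then

$$\limsup_n\nu_n(\eta_n,\eta]\le\nu(0,\eta]\to0\quad\text{as }\eta\downarrow0. \tag{5.1}$$

In particular, there are $\tau_n\to0$ with $\nu_n(\eta_n,2\eta_n]=o(\tau_n^2)$.

Call $i$ bad if $q_{ii}<\tau_n$, or if some $j$ has $q_{jj}\ge\tau_n$ and $\eta_n<d_{ij}\le2\eta_n$. A bad index with $q_{ii}\ge\tau_n$ contributes at least $\tau_n^2/(2n)$ to $\nu_n(\eta_n,2\eta_n]$. So there are $o(n)$ of these, and $\sum_{\rm bad}q_{ii}=o(n)$.

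On the remaining indices, $d_{ij}\le\eta_n$ is an equivalence relation. Take its classes as clusters, and make each bad index a cluster by itself. Pairs involving a bad index have $\nu_n$-mass $o(1)$, so (5.1) gives (2.3). The bound on $A_C(2)$ follows from $\sum_i\alpha_i^2r_{ij}^2=1$.

Suppose that $D_n(z)\to0$. Then $n^{-1}\sum_{i,j}\alpha_i^z\alpha_j^{\bar z}r_{ij}^{2k}\to0$ for each $k\ge1$. The terms with $i\sim j$ give $n^{-1}\sum_C|A_C(z)|^2+o(1)$. The others are bounded by $n^{-1}\sum_{i\not\sim j}q_{ij}^2(1-d_{ij}^2)^{k-1}$. By (2.3), the upper limit of this bound tends to zero as $k\to\infty$. Hence $n^{-1}\sum_C|A_C(z)|^2\to0$, and the Cauchy–Schwarz inequality gives one half of (2.4).

For the converse define, for unit vectors $\theta$,

$$h(\theta)=\sum_j\alpha_j^{\bar z}\,\frac{(\theta'\theta_j)^2}{2-(\theta'\theta_j)^2}.$$

Since $\sum_j(y'a_j)^2\le\|y\|^2$ for all $y$, we have $|h|\le1$ and

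$$|h(\theta_i)-h(\theta_k)|\le2\|\theta_i-\theta_k\|\,\|\theta_i+\theta_k\|=4d_{ik}.$$

Therefore $nD_n(z)=\sum_i\alpha_i^zh(\theta_i)\le\sum_C|A_C(z)|+4n\eta_n$. □

*Proof of LEMMA 2.2*

Let $\mathcal K_M$ be the set of laws with mean zero and $E|e_1|^{2+1/M}\le M$. These sets increase with $M$ and are compact for $d_2$. It suffices to show that $\|\Phi_{\tilde G}-\Phi_F\|_n$ and $\hat\sigma^2-\sigma^2$ tend to zero in probability, uniformly in $F\in\mathcal K_M$, $\mu$ and $\Delta$. One can then let $M_n\to\infty$ slowly and take $\delta_n=1/M_n$.

Put $\Gamma_k=\Phi_{G_k}-\Phi_F$. Expanding the square in the definition of $\tilde G$ gives

$$\|\Phi_{\tilde G}-\Phi_F\|_n^2\le\min_{k\le\sqrt n}\|\Gamma_k\|_n^2+4\max_{k\le\sqrt n}|\langle E_Z-\Phi_F,\Gamma_k\rangle_n|. \tag{5.2}$$

Coupling coordinates independently gives $|\Gamma_k(x)|\le\|x\|\,d_2(G_k,F)$. So the first term tends to zero uniformly on $\mathcal K_M$.

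Given $\varepsilon>0$, let $\bar e_i$ be $e_i$ clipped to $[-T,T]$ and centered, with law $\bar F$. Choose $T=T(M,\varepsilon)$ so that $E(e_i-\bar e_i)^2\le\varepsilon^2$. Given $(s,t,U)$, the contrast $x$ is a uniformly chosen column of

$$B=tQ+s\big(QUQ-Q\operatorname{diag}(\lambda_j)\big),\qquad\|B\|\le|t|+2|s|.$$

Hence $\|E_Z-E_{\bar e}\|_n^2\le Kn^{-1}\|e-\bar e+\Delta\|^2$, which has mean at most $K(\varepsilon+\rho_n)^2$. Also $\|\Phi_F-\Phi_{\bar F}\|_n\le K\varepsilon$. These constants do not depend on $T$. Since $|\Gamma_k|\le2$, it remains to treat the centered variables $\langle E_{\bar e}-\Phi_{\bar F},\Gamma_k\rangle_n$.

For fixed $(s,t,U)$ consider

$$h(y)=\frac1n\sum_j\omega_j\exp\big(\mathrm i(B'y)_j\big),\qquad|\omega_j|\le2 .$$

Then $\|\nabla h\|^2\le4\|B\|^2/n$ and $|\partial_i^2h|\le2\|B\|^2/n$. Replacing $\bar e_i$ by an independent copy changes $h(\bar e)$ by at most $2T|\partial_ih(\bar e)|+4T^2\|B\|^2/n$. The Efron–Stein inequality gives $\operatorname{var}h(\bar e)\le K_T(1+\|B\|)^4/n$.

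After averaging over $(s,t,U)$, each of the centered variables has variance $O(1/n)$. The maximum of $\sqrt n$ of them tends to zero in probability. Since $\varepsilon$ is arbitrary, so does the right side of (5.2).

Finally, $\big|\|QZ\|-\|Q\bar e\|\big|\le\|e-\bar e+\Delta\|$. The quadratic form $\|Q\bar e\|^2$ has mean $(n-p)\operatorname{var}(\bar F)$ and variance at most $K_Tn$. As $(n-p)/n$ is bounded below, $\hat\sigma^2\to\sigma^2$ uniformly. □

*Proof of LEMMA 2.3*

A result on dilations is needed first.

**LEMMA 5.1** *Let $v$ be even and continuous, with $|v(y)|\le Ky^2(1+|y|)^N$, and let $v(y)/y^2$ have a limit at zero. Suppose that for each $z_0$ with $\operatorname{Re}z_0>2$ there is a finite tuple of numbers $\beta_i\in(0,1]$ such that $\sum\beta_i^{z_0}\ne0$ and $\sum v(\beta_iy)$ is a polynomial. Then $v$ is a polynomial.*

Proof: Fix one such tuple $(\beta_i^*)$. Its polynomial is even, vanishes at zero and has degree at most $N+2$. Since $\sum(\beta_i^*)^k>0$ for all $k$, a polynomial of the same kind can be subtracted from $v$ to arrange $\sum v(\beta_i^*y)=0$. This equation forces $v(y)=o(y^2)$ at zero. It will be shown that now $v=0$.

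Let $M(z)=\int_0^1v(y)y^{-z-1}dy$, which is holomorphic for $\operatorname{Re}z<2$. For any of the tuples, with $\sum v(\beta_iy)=\sum_k\pi_ky^k$, a change of variables gives

$$M(z)\sum_i\beta_i^z=\sum_i\beta_i^z\int_{\beta_i}^1v(y)y^{-z-1}dy+\sum_k\frac{\pi_k}{k-z}. \tag{5.3}$$

For $(\beta_i^*)$ the last sum is absent. Thus $M$ continues to the plane as a quotient of entire functions of finite order, and it has no real pole. For $\operatorname{Re}z>N+2$, the function $-\int_1^\infty v(y)y^{-z-1}dy$ satisfies the same equation for $(\beta_i^*)$. It therefore equals $M$ there.

A nonreal $z_0$ with $\operatorname{Re}z_0>2$ is not a pole, by (5.3) for the tuple belonging to $z_0$. A point with $\operatorname{Re}z_0=2$ is not a pole, since $v(y)=o(y^2)$ gives $M(z_0-\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\downarrow0$. So $M$ is entire, and hence of finite order.

Now $M$ is bounded on $\operatorname{Re}z\le1$ and on $\operatorname{Re}z\ge N+3$. By the Phragmén–Lindelöf theorem it is bounded on the strip between. It is therefore constant, and letting $z\to-\infty$ shows that $M=0$. Uniqueness of the Mellin transform gives $v=0$ on $(0,1)$ and on $(1,\infty)$. □

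To prove Lemma 2.3, replace $F$ and $F_n$ by their symmetrizations. This preserves the hypotheses. The new characteristic functions $\phi$ and $\phi_n$ are even and nonnegative.

From any subsequence pass to one on which Lemma 2.1 applies and $\phi_n\to\psi$ locally uniformly. Here $\psi$ is the characteristic function of a law with finite variance. It suffices to prove $\psi=\phi$.

Choose $\delta>0$ so that $\phi,\phi_n\ge1/2$ on $[-\delta,\delta]$. Let $v_n=\log(\phi_n/\phi)$ on this interval and $v_n=0$ elsewhere. The variance bounds give $|v_n(y)|\le Ky^2$, and $|v_n'(y)|\le K|y|$ for $|y|<\delta$. Also $\phi_n(y)\ge1-\operatorname{var}(F_n)y^2/2$ and $\limsup\operatorname{var}(F_n)\le\operatorname{var}(F)$. So for each $\varepsilon>0$ there is a neighborhood of zero on which

$$v_n(y)\ge-\varepsilon y^2\quad\text{for all large }n. \tag{5.4}$$

Fix $z$ with $\operatorname{Re}z>2$. Steps 1–4 pass to further subsequences depending on $z$, which does not change $\psi$.

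*Step 1. Choice of two contrasts.* By (B) and (2.4), $n^{-1}\sum_C|A_C(z)|$ does not tend to zero. The $|A_C(z)|$ are bounded, and at most $n/m$ clusters have more than $m$ members. So there are $m$, $\varepsilon>0$ and a subsequence on which at least $\varepsilon n$ clusters have size $m$ and $|A_C(z)|\ge\varepsilon$. With probability at least $\varepsilon$, the index $J$ has the largest $\alpha_i$ in such a cluster.

Write $b_i$ and $c_i$ for the coordinates of $a_J$ and $w_J$, and put

$$W_n(R)=\sum_{i\not\sim J}b_i^2\,1\{R|c_i|<|b_i|\}.$$

Given $J=j$, the coordinate $c_i$ is linear in $u_1,\dots,u_n$. The coefficient of $u_i$ is $(q_{ii}-q_{ij}^2/q_{jj})q_{ij}=q_{ii}d_{ij}^2b_i$. Hence the indicator has expectation at most $2/(Rq_{ii}d_{ij}^2)$. Since $\sum_{i,j}q_{ij}^2/q_{ii}\le n$, for every $\eta>0$,

$$EW_n(R)\le\frac1n\sum_{i\not\sim j}q_{ij}^2\,1\{d_{ij}\le\eta\}+\frac2{R\eta^2}.$$

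By (2.3) there are $R_k$ with $\limsup_nEW_n(R_k)<\varepsilon4^{-k-1}$. Let $k_n\to\infty$ slowly. By Markov's inequality, $W_n(R_k)\le2^{-k}$ for all $k\le k_n$ with probability at least $1-\varepsilon/4$. Also the mean square of $(\Phi_{F_n}-\Phi_F)(x)$ over $(s,t)$ tends to zero in probability as a function of $(J,U)$.

Values of $(J,U)$ can therefore be fixed with all these properties. Then

$$\lim_{R\to\infty}\limsup_nW_n(R)=0, \tag{5.5}$$

$$\prod_i\phi_n(tb_i+sc_i)-\prod_i\phi(tb_i+sc_i)\to0\quad\text{for all }s,t. \tag{5.6}$$

In (5.6), mean square convergence gives pointwise convergence because both products are uniformly Lipschitz in $(s,t)$.

*Step 2. A limiting equation.* Number the members of the cluster of $J$ as $1,\dots,m$. Number the other indices in decreasing order of $b_i^2+c_i^2$, so that $b_i^2+c_i^2\le2/(i-m)$ for $i>m$. Along a subsequence, $(b_i,c_i)\to(\beta_i,\zeta_i)$ for each $i$, with $\sum\beta_i^2\le1$ and $\sum\zeta_i^2\le1$.

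For $i\le m$ we have $|c_i|=|a_i'w_J|\le d_{iJ}\le\eta_n$ and $|b_i|=\alpha_i\alpha_J(1+o(1))$. Moreover $\alpha_J$ is bounded below. Thus

$$\zeta_1=\dots=\zeta_m=0,\qquad\sum_{i\le m}|\beta_i|^z\ne0. \tag{5.7}$$

Choose $I_n\to\infty$ so slowly that $\sum_{i\le I_n}\{(b_i-\beta_i)^2+(c_i-\zeta_i)^2\}\to0$, and put

$$\Psi_n(s,t)=\sum_{i>I_n}v_n(tb_i+sc_i).$$

Then $|\Psi_n|\le K(s^2+t^2)$. On a compact set the arguments of $v_n$ tend to zero uniformly, so the $\Psi_n$ are eventually uniformly Lipschitz there. Along a subsequence they converge to a continuous function $\Psi$, and by (5.4)

$$0\le\Psi(s,t)\le K(s^2+t^2). \tag{5.8}$$

Divide (5.6) by $\prod_{i>I_n}\phi(tb_i+sc_i)$, which is bounded below for fixed $(s,t)$. The bounds $1-\phi_n(y)\le Ky^2$ and $1-\phi(y)\le Ky^2$ justify passing to the limit in the products over $i\le I_n$. The result is

$$e^{\Psi(s,t)}\prod_{i\ge1}\psi(t\beta_i+s\zeta_i)=\prod_{i\ge1}\phi(t\beta_i+s\zeta_i). \tag{5.9}$$

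*Step 3. Taking logarithms.* It will be shown that

$$\psi=e^{v}\phi\ \text{ on }\mathbb R,\qquad v\text{ continuous},\qquad|v(y)|\le Ky^2(1+|y|)^N \tag{5.10}$$

for some $N$. Let $\bar\beta=\max|\beta_i|>0$ be attained $l$ times. The other indices, marked by a prime on sums and products, have $|\beta_i|\le\theta\bar\beta$ for some $\theta\in(0,1)$.

Suppose that $\psi=e^v\phi$ on $[-T,T]$, with $v$ continuous and $|v(y)|\le Hy^2$. This is true for $T=\delta$. For $|y|\le T/\theta$ put

$$\tilde v(y)=-\frac1l\Big\{\Psi(0,y/\bar\beta)+{\sum}'v(y\beta_i/\bar\beta)\Big\}.$$

Equation (5.9) at $s=0$ gives

$$\big\{\psi(y)^le^{-l\tilde v(y)}-\phi(y)^l\big\}{\prod}'\phi(y\beta_i/\bar\beta)=0 .$$

On a bounded set, the product vanishes only where one of finitely many factors does. By (A₂) it is nonzero on a dense set. Hence $\psi=e^{\tilde v}\phi$ on $[-T/\theta,T/\theta]$. By (A₂) again, $\tilde v$ extends $v$.

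Also $|\tilde v(y)|\le K(1+H)y^2$, with $K$ independent of $T$ and $H$. Under iteration the interval grows geometrically and the constant at most geometrically. This proves (5.10).

By (A₂), $v$ is uniquely determined by $\psi$ and $\phi$. It is therefore even and independent of $z$. Substituting in (5.9) and cancelling on a dense subset of the plane gives

$$\Psi(s,t)+\sum_{i\ge1}v(t\beta_i+s\zeta_i)=0\quad\text{for all }s,t. \tag{5.11}$$

*Step 4. Isolating the cluster.* Let $\chi$ be a Schwartz function whose Fourier transform vanishes on some interval $(-\omega_0,\omega_0)$. Let $\varrho$ be a Schwartz function with integral one whose transform is supported in that interval. For a measurable $\ell$ obeying the bound in (5.10), and $|b|\le1$, put

$$\Lambda(\ell;b,c)=\iint\ell(tb+Rsc)\chi(t)\varrho(s)\,dt\,ds .$$

If $b=0$ this is zero, because $\int\chi=0$. Otherwise it equals $\int\ell(by)\chi_*(y)\,dy$, where $\chi_*$ has transform $\hat\chi(\omega)\hat\varrho(R\omega c/b)$. That transform vanishes when $R|c|\ge|b|$. When $R|c|<|b|$ we have $|tb+Rsc|\le|b|(|t|+|s|)$. In all cases

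$$|\Lambda(\ell;b,c)|\le Kb^2\,1\{R|c|<|b|\},$$

with $K$ independent of $R$.

Evaluate (5.11) at $(Rs,t)$ and integrate against $\chi(t)\varrho(s)$. The terms with $i>m$ contribute at most $K\limsup_nW_n(R)$ in modulus, by Fatou's lemma. The same bound holds for $\Psi$, by dominated convergence from $\Psi_n$. By (5.7), the terms with $i\le m$ do not depend on $R$. Letting $R\to\infty$ and using (5.5) gives

$$\int\sum_{i\le m}v(\beta_it)\,\chi(t)\,dt=0 .$$

So the tempered distribution $\sum_{i\le m}v(\beta_it)$ has Fourier transform supported at the origin, and is a polynomial.

*Step 5. Conclusion.* The point $z$ was arbitrary. Also $v(y)/y^2$ has a limit at zero, since $\psi$ and $\phi$ belong to symmetric laws with finite variance. Step 4 and (5.7) supply the hypothesis of Lemma 5.1, after zero coefficients are dropped and absolute values taken. Hence $v$ is an even polynomial with $v(0)=0$.

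Put $s=0$ in (5.11). Since $\sum\beta_i^k>0$ for even $k$, the bounds (5.8) force $v(y)=v_2y^2$ with $v_2\le0$. By (5.4), $v_2\ge0$. Thus $v=0$ and $\psi=\phi$. □

*Proof of LEMMA 4.1*

Let $\xi=\operatorname{Re}z$. Take $\nu\in(\kappa,\xi)$ and an integer $k$ with $2k>\xi$. Write $\langle y\rangle=(1+y^2)^{1/2}$ and let $f_*\propto\langle y\rangle^{-1-\nu}$. This density is a normal scale mixture, so its characteristic function $\phi_*$ is positive.

For $c\in\{-1,0,1\}$ let $H_c$ be the real even function with Fourier transform $\exp(-t^{2k}+c\operatorname{Re}|t|^z)$. Then $H_0$ is a Schwartz function. The $l$-th derivative of $\hat H_c-\hat H_0$ is bounded by $K_l|t|^{\xi-l}$ for $t\ne0$, and decreases rapidly at infinity. Split the inversion integral smoothly at $|t|=1/|y|$, and integrate the outer part by parts more than $\xi+1$ times. This gives

$$|H_c(y)|\le K\langle y\rangle^{-1-\xi}.$$

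Let $H_{c,\varepsilon}(u)=\varepsilon^{-1}H_c(u/\varepsilon)$ and $f_c=f_**H_{c,\varepsilon}$. Since $\int H_c=1$,

$$\frac{f_c(y)}{f_*(y)}-1=\int H_{c,\varepsilon}(u)\Big\{\frac{f_*(y-u)}{f_*(y)}-1\Big\}du .$$

For $|u|\le\langle y\rangle/2$ the term in braces is at most $K\min(|u|,1)$ in modulus. So this part tends to zero with $\varepsilon$, uniformly in $y$. For $|u|>\langle y\rangle/2$ we have $|H_{c,\varepsilon}(u)|\le K\varepsilon^\xi|u|^{-1-\xi}\le K\varepsilon^\xi f_*(y)$. So that part is uniformly $O(\varepsilon^\xi)$.

Fix $\varepsilon$ so small that $f_*/2\le f_c\le2f_*$. Each $f_c$ is then a symmetric, square integrable density with a finite moment of order $\kappa$. Its characteristic function is

$$\phi_c(t)=\phi_*(t)\exp\big\{-(\varepsilon t)^{2k}+c\operatorname{Re}|\varepsilon t|^z\big\}>0 .$$

If $\sum|\beta_i|^z=0$, then $\prod_i\phi_c(\beta_it)$ does not depend on $c$. Plancherel's formula and strict convexity of the exponential give $\int f_{-1}^2+\int f_1^2>2\int f_0^2$. So one of $f_{\pm1}$ has a value of $\gamma$ different from that of $f_0$. Call it $f_1$. □
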